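# A short proof of the error bound for mixed finite elements in elliptic control with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error bound $Ch^{1/2}|\log h|^{1/2}$ of Deckelnick, Günther and Hinze for the lowest order Raviart–Thomas approximation of an elliptic control problem with pointwise bounds on the control and on the gradient of the state. The hypotheses are theirs: a smooth domain in two or three dimensions, smooth coefficients, a Slater point, and sufficiently fine quasi-uniform meshes. The proof uses no adjoint states or multipliers, and it quotes no error estimate for the mixed method. The maximum norm bound on which the result rests is obtained from a single dual problem.

**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30

**Keywords:** Elliptic optimal control, gradient constraints, mixed finite elements, maximum norm estimates

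## 1 Introduction

Pointwise bounds on the gradient of a state are used to limit stresses, for instance when a hot material is to be cooled quickly. They are delicate to discretize, since they involve a derivative in the maximum norm and their multipliers are only measures. For a linear elliptic model problem, Deckelnick, Günther and Hinze [3] discretized the state with the lowest order Raviart–Thomas element and imposed the bound on elementwise averages. For a smooth domain and smooth coefficients, quasi-uniform meshes and small $h$, they showed under a Slater condition that the optimal controls and states satisfy

$$\|u-u_h\|+\|y-y_h\|\le Ch^{\frac12}|\log h|^{\frac12}.$$

The purpose of this note is a simpler proof of this result, which is Theorem 4.1 below.

We first describe earlier work. The proof in [3] has two parts. One compares the optimality system of Casas and Fernández [2] with a discrete counterpart, after the discrete multipliers have been characterized and bounded. The other is a maximum norm estimate for the mixed method. In [3] this estimate is quoted from Gastaldi and Nochetto [11] for the Laplacian, with a remark that it extends to general operators. Pointwise estimates for general operators are due to Demlow [5]. For other discretizations of the control problem see [13] and the survey [4].

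Ortner and Wollner [17] showed for conforming elements that adjoint information is unnecessary once the $W^{1,\infty}$ error estimate is available. This is the simplest approach known to us. Section 4 follows it, using a comparison of feasible controls in the tradition of Falk [10] and Meyer [15], and we claim no novelty for that device. It leaves the whole difficulty in the maximum norm estimate. Such estimates are usually proved by analyzing the finite element approximation of a regularized Green's function, in weighted norms or on dyadic annuli.

Our contribution is a short proof of this estimate for general coefficients (Lemma 3.2). We cover the domain by balls of radius comparable to $R$, select the ball on which the flux error has the largest $L^2$ norm $M$, and use the error, cut off near that ball, as the datum of a dual problem. This gives

$$M\le C\frac hR\,M+\text{data},$$

and it suffices to take for $R$ a fixed multiple of $h$. No discrete Green's function, weighted norm, local error estimate or iteration over scales is needed, nor is the $L^2$ error estimate. The only inputs are $H^2$ regularity, the classical bounds for the Green's function of the differential operator, and elementwise interpolation.

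Several ingredients have precedents. Testing with a cut-off error goes back to Nitsche and Schatz [16], and duality for mixed methods is developed by Douglas and Roberts [9]. Absorption at a large multiple of $h$ is familiar from Rannacher and Scott [18]. Diening, Rolfes and Salgado [6] absorb a supremum after estimating a dual solution separately near and far from its source. Local $L^2$ norms on balls, combined with an iteration over scales, are used for the Ritz projection by Dolzmann [8] and in [7].

## 2 Mathematical setting

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded smooth domain and

$$\mathcal Ay=-\operatorname{div}(A\nabla y)+a_0y.$$

The coefficients are smooth on $\bar\Omega$, the matrix $A$ is symmetric and uniformly positive definite, and $a_0\ge0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. The state equation is

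$$\mathcal Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$

We use two classical facts about it. First, for $u\in L^2(\Omega)$ there is a unique solution $y\in H^2(\Omega)\cap H^1_0(\Omega)$, and [12, Chapter 8]

$$\|y\|_{H^2}\le C\|u\|. \tag{2.2}$$

Second, $y(x)=\int_\Omega G(x,\xi)u(\xi)\,d\xi$, where the Green's function $G$ is smooth on $\bar\Omega\times\bar\Omega$ off the diagonal, vanishes for $\xi\in\partial\Omega$, and satisfies (Krasovskii [14])

$$|\partial_x^\beta\partial_\xi^\gamma G(x,\xi)|\le C|x-\xi|^{2-d-|\beta|-|\gamma|},\qquad 1\le|\beta|+|\gamma|\le3. \tag{2.3}$$

As $|x|^{1-d}$ is locally in $L^{4/3}$, it follows for $u\in L^4(\Omega)$ that $y\in C^1(\bar\Omega)$ and

$$\|y\|_{W^{1,\infty}}\le C\|u\|_{L^4}. \tag{2.4}$$

Fix $y_0\in L^2(\Omega)$ and numbers $\alpha,\delta>0$ and $a<b$. With $K=\{u\in L^2(\Omega)\mid a\le u\le b\text{ a.e.}\}$ and $y$ given by (2.1), the control problem is

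$$\min_{u\in K}J(u):=\frac12\|y-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad g(u):=\max_{\bar\Omega}|\nabla y|\le\delta. \tag{2.5}$$

As in [3], we assume the Slater condition

$$g(\hat u)<\delta\quad\text{for some }\hat u\in K. \tag{2.6}$$

The function $g$ is convex. It is continuous on $K$ by (2.4), because $L^2$ and $L^4$ convergence coincide there. Thus the feasible set is nonempty, closed, bounded and convex. Since $J$ is continuous and strictly convex, (2.5) has exactly one solution.

## 3 Finite element discretization

We use the meshes of [3]. Thus $\mathcal T_h$ is a triangulation of $\bar\Omega$ with largest element diameter $h$, in which a boundary element may have one curved face on $\partial\Omega$. The family is quasi-uniform, so that every element contains a ball of radius $\kappa h$ for a fixed $\kappa>0$. As usual, shape regularity is understood to include the curved elements. We put

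$$\ell:=|\log h|$$

and take $h<1$ so small that $\ell\ge1$. Let $Y_h$ be the space of piecewise constant functions, and let $\mathbf V_h$ consist of the fields in $H(\operatorname{div},\Omega)$ that have the form $\mathbf c+\lambda x$, with $\mathbf c\in\mathbb R^d$ and $\lambda\in\mathbb R$, on each element. Gradients of piecewise $H^1$ fields are taken elementwise.

Let $P$ denote elementwise averaging. For a piecewise $H^1$ field $\mathbf w\in H(\operatorname{div},\Omega)$, let $\Pi\mathbf w\in\mathbf V_h$ be the field with the same flux as $\mathbf w$ through every face. These operators have the standard properties (cf. [1, 9])

$$\operatorname{div}\Pi\mathbf w=P\operatorname{div}\mathbf w, \tag{3.1}$$

$$\|z-Pz\|_{L^r(T)}\le Ch\|\nabla z\|_{L^r(T)},\qquad\|\mathbf w-\Pi\mathbf w\|_{L^r(T)}\le Ch\|\nabla\mathbf w\|_{L^r(T)} \tag{3.2}$$

for $T\in\mathcal T_h$ and $1\le r\le\infty$. Indeed, (3.1) is the divergence theorem, and (3.2) follows from the scaled Poincaré and trace inequalities, since both operators reproduce constants.

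For $u\in L^2(\Omega)$ write $(y,\mathbf v)=\mathcal G(u)$, where $y$ solves (2.1) and $\mathbf v=A\nabla y$. The mixed approximation $(y_h,\mathbf v_h)=\mathcal G_h(u)\in Y_h\times\mathbf V_h$ is the unique solution of

$$(A^{-1}\mathbf v_h,\mathbf w_h)+(y_h,\operatorname{div}\mathbf w_h)=0\quad\forall\,\mathbf w_h\in\mathbf V_h,\qquad\operatorname{div}\mathbf v_h=P(a_0y_h-u). \tag{3.3}$$

We first record that $\nabla y$ is almost Lipschitz when $u$ is bounded. Here $\operatorname{osc}_T\mathbf w=\sup_{x,x'\in T}|\mathbf w(x)-\mathbf w(x')|$.

**Lemma 3.1.** *Let $\|u\|_{L^\infty}\le1$ and $(y,\mathbf v)=\mathcal G(u)$. For every ball $B$ of radius $R\ge h$ and every $T\in\mathcal T_h$,*

$$\|\nabla\mathbf v\|_{L^2(\Omega\cap B)}\le CR^{d/2}\ell,\qquad\operatorname{osc}_T\nabla y+\operatorname{osc}_T\mathbf v\le Ch\ell.$$

*Proof.* Write $y=y_1+y_2$, where $y_1$ solves (2.1) with right hand side $u\chi_{2B}$ and $2B$ is the concentric ball of radius $2R$. By (2.2) and (2.3),

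$$\|y_1\|_{H^2}\le CR^{d/2},\qquad\|\nabla y_1\|_{L^\infty}\le CR,$$

$$|D^2y_2(x)|\le C\int_{\Omega\setminus B_h(x)}|x-\xi|^{-d}\,d\xi\le C\ell\qquad(x\in\Omega\cap B).$$

Hence $\|D^2y\|_{L^2(\Omega\cap B)}\le CR^{d/2}\ell$. Choosing $B\supset T$ with $R=2h$ gives $\operatorname{osc}_T\nabla y\le Ch\ell$. Both bounds carry over to $\mathbf v=A\nabla y$ by (2.4). ∎

The next lemma is the main step.

**Lemma 3.2.** *There is $h_1>0$ such that for $h\le h_1$ and all $u\in L^\infty(\Omega)$, the pairs $(y,\mathbf v)=\mathcal G(u)$ and $(y_h,\mathbf v_h)=\mathcal G_h(u)$ satisfy*

$$\|y-y_h\|_{L^\infty}+\|\mathbf v-\mathbf v_h\|_{L^\infty}\le Ch\ell\,\|u\|_{L^\infty}.$$

*Proof.* Put

$$\varepsilon=y-y_h,\qquad\mathbf e=\mathbf v-\mathbf v_h,\qquad f=a_0y_h-u,\qquad S=\|u\|_{L^\infty}+\|y_h\|_{L^\infty}.$$

Then $|\varepsilon|+|f|\le CS$ by (2.4). From (2.1) and (3.3) we obtain the error equations

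$$(A^{-1}\mathbf e,\mathbf w_h)=-(\varepsilon,\operatorname{div}\mathbf w_h)\quad\forall\,\mathbf w_h\in\mathbf V_h,\qquad\operatorname{div}\mathbf e=a_0\varepsilon+f-Pf. \tag{3.4}$$

The form of $\mathbf V_h$ implies $\nabla\mathbf v_h=\frac1d(Pf)I$, which is bounded by $CS$. Therefore Lemma 3.1 gives, for balls $B$ of radius $R\ge h$ and for $T\in\mathcal T_h$,

$$\|\nabla\mathbf e\|_{L^2(\Omega\cap B)}\le CR^{d/2}\ell S,\qquad\operatorname{osc}_T\mathbf e\le Ch\ell S. \tag{3.5}$$

*Step 1: The worst ball.* Let $h\le R\le1$. Until $R$ is chosen, all constants are independent of it. Define

$$D_j=\bar\Omega\cap B_{2R}(Rj)\quad(j\in\mathbb Z^d),\qquad M=\max_j\|\mathbf e\|_{L^2(D_j)},\qquad N=\frac MR+R^{d/2}\ell S.$$

Every element lies in some $D_j$, because $\frac{\sqrt d}{2}R+h<2R$. We shall prove that $M\le ChN$. We may assume that $M>0$ and, after a translation, that the maximum is attained at $j=0$. In particular $|x|\le C$ on $\Omega$.

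Take a Lipschitz function $0\le\omega\le1$ with $\omega=1$ on $B_{2R}(0)$, $\omega=0$ outside $B_{3R}(0)$ and $|\nabla\omega|\le1/R$. Set $\mathbf q=\omega\mathbf e\in H(\operatorname{div},\Omega)$. A bounded number of the $D_j$ cover its support, so by (3.5)

$$\|\mathbf q\|\le CM,\qquad\|\mathbf q\|_{L^1}\le CR^{d/2}M,\qquad\|\nabla\mathbf q\|\le CN.$$

*Step 2: The dual problem.* Let $\zeta$ solve (2.1) with right hand side $\operatorname{div}\mathbf q$, and put $\boldsymbol\psi=\mathbf q+A\nabla\zeta$. Then $\operatorname{div}\boldsymbol\psi=a_0\zeta$. The energy estimate and (2.2) yield

$$\|\zeta\|_{H^1}\le CM,\qquad\|\nabla\boldsymbol\psi\|\le CN. \tag{3.6}$$

For $|x|\ge4R$, integration by parts gives $\zeta(x)=-\int_\Omega\nabla_\xi G(x,\xi)\cdot\mathbf q(\xi)\,d\xi$, with no boundary term because $G(x,\cdot)$ vanishes on $\partial\Omega$. On the support of $\mathbf q$ we have $|x-\xi|\ge|x|/4$. Hence (2.3) shows that, for $|x|\ge4R$,

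$$|\zeta(x)|+|\nabla\zeta(x)|\le CR^{d/2}M|x|^{-d},\qquad|\nabla\boldsymbol\psi(x)|\le CR^{d/2}M|x|^{-d-1}. \tag{3.7}$$

Using (3.6) and the Cauchy–Schwarz inequality on $\Omega\cap B_{4R}(0)$, and (3.7) elsewhere, we find

$$\|\zeta\|_{W^{1,1}}\le CR^{d/2}\ell M. \tag{3.8}$$

For $|j|\ge6$ we have $|x|\ge\frac23R|j|\ge4R$ on $D_j$. Using (3.7) for these $j$ and (3.6) for the others gives

$$\sum_j\|\nabla\boldsymbol\psi\|_{L^2(D_j)}\le CN+C\frac MR\sum_{|j|\ge6}|j|^{-d-1}\le CN. \tag{3.9}$$

*Step 3: The flux error.* We integrate by parts and then apply (3.4) with $\mathbf w_h=\Pi\boldsymbol\psi$, whose divergence is $P(a_0\zeta)$ by (3.1):

$$\begin{aligned}(A^{-1}\mathbf e,\mathbf q)&=(A^{-1}\mathbf e,\boldsymbol\psi)+(\operatorname{div}\mathbf e,\zeta)\\&=(A^{-1}\mathbf e,\boldsymbol\psi-\Pi\boldsymbol\psi)+\big(\varepsilon,a_0\zeta-P(a_0\zeta)\big)+(f,\zeta-P\zeta).\end{aligned}$$

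The left hand side is at least $cM^2$ with a fixed $c>0$. In the first term on the right, assign each element to a set $D_j$ containing it and use (3.2) with $r=2$. In the other two terms use (3.2) with $r=1$. By (3.8) and (3.9),

$$M^2\le ChM\sum_j\|\nabla\boldsymbol\psi\|_{L^2(D_j)}+ChS\|\zeta\|_{W^{1,1}}\le ChMN.$$

Thus, with a constant $C_1\ge1$ independent of $R$,

$$M\le C_1\frac hR\,M+C_1R^{d/2}h\ell S.$$

Choose $R=2C_1h$, which is at most $1$ for small $h$. Then $M\le Ch^{d/2}\,h\ell S$. Since $|T|\ge ch^d$, (3.5) gives for every element

$$\|\mathbf e\|_{L^\infty(T)}\le|T|^{-1/2}M+\operatorname{osc}_T\mathbf e\le Ch\ell S. \tag{3.10}$$

*Step 4: The scalar error.* Given $T$, take a ball $B_{\kappa h}(x_T)\subset T$ and the Lipschitz field

$$\mathbf w(x)=\frac{x-x_T}{\max(|x-x_T|,\kappa h)^d}.$$

Its divergence is supported in this ball and has integral $d|B_1|$. Moreover $|\mathbf w|+h|\nabla\mathbf w|\le C|x-x_T|^{1-d}$, so $\|\Pi\mathbf w\|_{L^1}\le C$ by (3.2). Now (3.1), (3.4) and (3.10) imply

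$$d|B_1|\,\big|(P\varepsilon)_{|T}\big|=|(\varepsilon,\operatorname{div}\Pi\mathbf w)|=|(A^{-1}\mathbf e,\Pi\mathbf w)|\le Ch\ell S.$$

Also $|\varepsilon-P\varepsilon|=|y-Py|\le ChS$ by (3.2) and (2.4). Hence $\|\varepsilon\|_{L^\infty}\le Ch\ell S$. Finally,

$$S\le C\|u\|_{L^\infty}+\|\varepsilon\|_{L^\infty}\le C\|u\|_{L^\infty}+Ch\ell S,$$

so $S\le C\|u\|_{L^\infty}$ for small $h$. This proves the lemma. ∎

With $(y_h,\mathbf v_h)=\mathcal G_h(u)$, the discrete control problem of [3] is

$$\min_{u\in K}J_h(u):=\frac12\|y_h-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad g_h(u):=\max_{T\in\mathcal T_h}\Big|\frac1{|T|}\int_TA^{-1}\mathbf v_h\Big|\le\delta. \tag{3.11}$$

Both $J_h$ and $g_h$ are continuous and convex on $L^2(\Omega)$, and $J_h$ is strictly convex. So (3.11) has exactly one solution as soon as it has a feasible point.

## 4 Error analysis

**Theorem 4.1.** *In the setting of Sections 2 and 3, including the Slater condition (2.6), there are $h_0>0$ and $C$ such that the following holds for $0<h\le h_0$. Problem (3.11) has a unique solution $u_h$. If $y_h$ is its discrete state and $u$ is the solution of (2.5), with state $y$, then*

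$$\|u-u_h\|+\|y-y_h\|\le Ch^{\frac12}|\log h|^{\frac12}.$$

*Proof.* For any $u'\in K$, let $(y',\mathbf v')=\mathcal G(u')$ and $(y_h',\mathbf v_h')=\mathcal G_h(u')$. Then

$$J(u')-J_h(u')=\tfrac12\,(y'-y_h',\,y'+y_h'-2y_0),$$

$$\Big|\nabla y'(x)-\frac1{|T|}\int_TA^{-1}\mathbf v_h'\Big|\le\operatorname{osc}_T\nabla y'+C\|\mathbf v'-\mathbf v_h'\|_{L^\infty}\qquad(x\in T).$$

Since $K$ is bounded in $L^\infty(\Omega)$, Lemmas 3.1 and 3.2 provide a constant $C_2$ with

$$|J-J_h|+|g-g_h|\le C_2h\ell\quad\text{on }K. \tag{4.1}$$

Let $t=C_2h\ell/(\delta-g(\hat u))$, and choose $h_0\le h_1$ such that $t\le1$ for $h\le h_0$. By (4.1) and the convexity of $g$, the control $\tilde u=(1-t)u+t\hat u\in K$ satisfies

$$g_h(\tilde u)\le(1-t)\delta+tg(\hat u)+C_2h\ell=\delta.$$

So $\tilde u$ is feasible for (3.11). Hence $u_h$ exists and $J_h(u_h)\le J_h(\tilde u)$. Likewise $\tilde u_h=(1-t)u_h+t\hat u\in K$ is feasible for (2.5), because

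$$g(\tilde u_h)\le(1-t)(\delta+C_2h\ell)+tg(\hat u)\le\delta.$$

As $u$ minimizes $J$ over a convex set containing $\tilde u_h$, we have $J'(u)(\tilde u_h-u)\ge0$. Furthermore $\|\tilde u-u\|+\|\tilde u_h-u_h\|\le Ch\ell$, and $J$ is Lipschitz on $K$. Expanding the quadratic functional $J$ at $u$ and using (4.1), we obtain

$$\frac\alpha2\|\tilde u_h-u\|^2\le J(\tilde u_h)-J(u)\le J_h(u_h)-J_h(\tilde u)+Ch\ell\le Ch\ell.$$

Therefore $\|u-u_h\|\le C(h\ell)^{1/2}$. Finally, let $y^h$ solve (2.1) with right hand side $u_h$. By (2.2) and Lemma 3.2,

$$\|y-y_h\|\le\|y-y^h\|+\|y^h-y_h\|\le C\|u-u_h\|+Ch\ell\le C(h\ell)^{1/2}.\qquad∎$$
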